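\documentclass[aps,pra,10pt,reprint,twocolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\rank{\mathop{\rm rank}}
\def\wgt{\mathop{\rm wgt}}

\begin{document}

\title{Exact boundary of the decodable region for CSS codes at high rate or low noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the largest region, on the plane of error probability $p$ and decoder temperature $T$, where CSS codes of rate $R\ge1/3$ can be decodable under independent $X$ and $Z$ errors with perfect syndrome measurement. Its boundary is that of random codes. Degeneracy gives no gain at any temperature, and quantum LDPC codes come arbitrarily close. For every rate $0<R<1$ we find the highest temperature of the region, $1+e^{-2/T}=2^{(1-R)/2}$, and obtain the same boundary for $p$ below an explicit rate-dependent value. In these ranges, the $p$-independent upper bound of Kovalev, Prabhakar, Dumer, and Pryadko is thus replaced by the optimal one. The main tool is a comparison of any multi-spin $\pm J$ Ising model, sufficiently far above the Nishimori line, with a ferromagnet. Some restriction is necessary: at $R=1/25$ and $p=6.5\%$, degenerate LDPC codes cross the random-code boundary.
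\end{abstract}

\maketitle

\section{Introduction}

The threshold of a family of quantum codes is usually quoted for the maximum-likelihood (ML) decoder, which knows the error probability $p$. For a CSS code \cite{CS,Steane}, this decoder compares partition functions of a random-bond Ising model on the Nishimori line \cite{DKLP,KP15,Nishimori}. A decoder tuned to another error probability works at another temperature $T=1/K$. The points $(p,T)$ where the decoder assigns asymptotically unit probability to the correct error class form the \emph{decodable region}. Its extent measures how much miscalibration the code tolerates.

Kovalev, Prabhakar, Dumer, and Pryadko \cite{KPDP} studied this region for finite-rate low-density parity-check (LDPC) codes. They proved a lower bound which depends on the check weight, and an upper bound which depends on the rate $R$,
\begin{equation}
K-K^*\ge R\ln2,\qquad \tanh K^*=e^{-2K};
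\label{eq:old}
\end{equation}
see also Ref.~\cite{JDKP}. We are not aware of a stronger temperature bound for general CSS codes. Equation (\ref{eq:old}) does not involve $p$, whereas the transition temperatures simulated in Ref.~\cite{KPDP} fall steadily with $p$.

The natural candidate for the optimal boundary is that of random codes, familiar from the classical theory \cite{Sourlas,Montanari}. On and above the Nishimori line it reads
\begin{equation}
\ln(1+e^{-2K})+2Kp=\tfrac12(1-R)\ln2 .
\label{eq:curve}
\end{equation}
At $R=0$ this is also the approximate phase boundary predicted from replica duality \cite{NN,English}. The obstacle to proving that it is a bound is \emph{degeneracy}. Summation over stabilizers increases the weight of the correct class, and degenerate codes do beat random ones at high noise \cite{DSS,SRS}. At low noise, capacity bounds confirm the random-code rate to leading order \cite{LLS}, but they say nothing about its temperature dependence.

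In this work we prove that Eq.~(\ref{eq:curve}), continued vertically below the Nishimori line, bounds the decodable region of every CSS family with $R\ge1/3$. No assumption is made on check weights or distance. For each smaller positive rate, we prove the same at small enough $p$. We also show that LDPC codes approach this boundary, and that they can cross it at $R=1/25$, the rate studied in Ref.~\cite{KPDP}. The optimal boundary for rates below $1/3$ and larger $p$ is not determined here.

The proof rests on the fact that a stabilizer which helps in one sector is a check in the other, where its low weight makes it less informative. Both effects are quenched free energies of the same linear space. We place a ferromagnet between them.

The paper is organized as follows. Section~\ref{sec:back} fixes the notation. Section~\ref{sec:bounds} states the bounds, with the proofs deferred to the Appendices. Section~\ref{sec:num} evaluates them at specific rates, and Sec.~\ref{sec:concl} concludes.

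\section{Background}
\label{sec:back}

\subsection{CSS codes and the decodable region}

A CSS code is given by binary matrices $G$ and $H$ with $n$ columns and $GH^T=0$. It encodes $k=n-\rank G-\rank H$ qubits. We write $\mathcal C_G$ and $\mathcal C_H$ for the row spaces. A family has rate at least $R$ if $\liminf k/n\ge R$. It is LDPC if the row and column weights of $G$ and $H$ are bounded.

Errors of types $X$ and $Z$ occur independently on each qubit with probability $0\le p<1/2$. For an error vector $\mathbf e$ put $J_b=(-1)^{e_b}$, and let $[\,\cdot\,]_p$ denote the average over $\mathbf e$. For an inverse temperature $0<K<\infty$ we use
\[
\lambda=e^{-2K},\qquad \tau=\tanh K,\qquad \theta=1-2p .
\]
The Nishimori line is $K=K_p$, where $\tanh K_p=\theta$ and $K_0=\infty$. The weight enumerator of a subspace $V\subseteq\mathbb F_2^n$ is
\[
W_V(x_1,\ldots,x_n)=\sum_{\mathbf v\in V}\ \prod_{b:\,v_b=1}x_b .
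\]
We write $W_V(x)$ when all arguments equal $x$, and $W_V(\lambda^J)$ when $x_b=\lambda^{J_b}$.

In the decoder's model, the error $\mathbf e+\mathbf v$ has weight $\prod_{b:v_b=1}\lambda^{J_b}$ relative to $\mathbf e$. Given the syndrome, it therefore assigns probability $e^{-\Delta F_{\mathbf e}}$ to the correct class of $X$ errors, where
\begin{equation}
\Delta F_{\mathbf e}(G,H;K)=\ln\frac{W_{\mathcal C_H^\perp}(\lambda^J)}{W_{\mathcal C_G}(\lambda^J)}
\label{eq:DF}
\end{equation}
is the \emph{homological difference} of Ref.~\cite{KPDP}. For $Z$ errors, $G$ and $H$ are interchanged. As in Ref.~\cite{KPDP}, a family is \emph{decodable} at $(p,K)$ if $[e^{-\Delta F_{\mathbf e}}]_p\to1$, and we require this in both sectors. Thus the correct class must carry nearly all of the weight, not merely the largest share.

Put
\[
\Delta(p,K)=[\Delta F_{\mathbf e}(G,H;K)+\Delta F_{\mathbf e}(H,G;K)]_p .
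\]
Since $0\le\Delta F_{\mathbf e}\le n\ln(1+e^{2K})$, decodability implies $\Delta/n\to0$. Conversely, $\Delta\to0$ implies decodability.

\subsection{Duality and monotonicity}

For $x_b>-1$, the MacWilliams identity \cite{MacW} reads
\begin{equation}
W_{V^\perp}(x_1,\ldots,x_n)=\frac{\prod_b(1+x_b)}{|V|}\,W_V(x_1^*,\ldots,x_n^*),
\label{eq:MW}
\end{equation}
where $x^*=(1-x)/(1+x)$. It maps $\lambda^{J_b}$ to $\tau J_b$.

The Griffiths--Kelly--Sherman inequalities give $\Delta F_{\mathbf e}\ge\Delta F_{\mathbf 0}$, and show that $\Delta F_{\mathbf 0}$ is non-increasing in $K$; see Eqs.~(25) and (26) of Ref.~\cite{JDKP}. Hence
\begin{equation}
\Delta(0,K')\le\Delta(p,K)\quad\text{for }K'\ge K.
\label{eq:monoK}
\end{equation}
Next, $[\Delta F_{\mathbf e}]_p$ is a cross entropy. By Gibbs' inequality it is smallest at $K=K_p$, where it equals the entropy of the logical class given the syndrome. This entropy is non-decreasing in $p$, because a noisier binary symmetric channel is a degraded version of a quieter one. Hence
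\begin{equation}
\Delta(p',K_{p'})\le\Delta(p,K)\quad\text{for }0<p'\le p.
\label{eq:monop}
\end{equation}
We do not assume any other monotonicity of the decodable region.

\section{Analytical bounds}
\label{sec:bounds}

The bounds involve two single-bond averages,
\begin{align*}
s(p,K)&=[\ln(1+\lambda^J)]_p=\ln(1+e^{-2K})+2Kp,\\
C(p,K)&=[\lambda^J]_p=(1-p)e^{-2K}+pe^{2K},
\end{align*}
and their minima over higher temperatures,
\begin{align*}
\sigma(p,K)&=\min_{0\le K'\le K}s(p,K')=s\bigl(p,\min(K,K_p)\bigr),\\
\Gamma(p,K)&=\min_{0\le K'\le K}C(p,K')=C\bigl(p,\min(K,K_p/2)\bigr).
\end{align*}
We also put $\gamma=\ln(1+\Gamma)$, so that $\gamma\ge\sigma$. On and below the Nishimori line, $\sigma=h_2(p)\ln2$, where $h_2$ is the binary entropy in bits.

For a random variable $X$, let $\Phi_V(X)$ be the average of $\ln W_V(X_1,\ldots,X_n)$ over independent copies of $X$. Define the \emph{gain} of $V$,
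\[
\delta_V=\Phi_V(\lambda^J)-\Phi_V(\tau J).
\]
The first term measures the degeneracy that stabilizers from $V$ provide. The second measures their inefficiency as checks. The following identity is proved in App.~\ref{app:id}.

\begin{lemma}\label{lem:id}
For any CSS code and any $(p,K)$,
\begin{equation}
k\ln2-\Delta=n(\ln2-2s)+\delta_{\mathcal C_G}+\delta_{\mathcal C_H}.
\label{eq:id}
\end{equation}
\end{lemma}

\subsection{Upper bound for the decodable region}

By Lemma~\ref{lem:id}, it suffices to show that no subspace has a positive gain. An upper bound on $\Phi_V(\lambda^J)$ follows from convexity. The difficulty is the lower bound on $\Phi_V(\tau J)$. Up to explicit terms, this is the quenched logarithm of the partition function of a frustrated model. The bound has to be exact in the paramagnetic phase, where $\Phi_V(\tau J)=o(n)$, so a loss of order $pn$ is not acceptable.

We obtain it by replacing the $\pm J$ bonds, one at a time, with randomly diluted ferromagnetic bonds. The replacement works for either sign of the field that the rest of the system exerts on the bond. In App.~\ref{app:comp} we prove:

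\begin{lemma}\label{lem:comp}
Let $V$ be any subspace of $\mathbb F_2^n$, and let $K\le K_p$.\\
(a) $\Phi_V(\lambda^J)\le\ln W_V(\Gamma)$.\\
(b) If $s\le(1-\tau\theta)\ln2$, then
\begin{equation}
\Phi_V(\tau J)\ge\ln W_V(2e^{-s}-1).
\label{eq:key}
\end{equation}
The hypothesis holds whenever $p\le0.065$ and $\tau\le2/3$.\\
(c) If $p\le0.065$ and $\tau\ge2/3$, then
\[
\Phi_V(\tau J)\ge\ln W_V(2^{0.58}-1).
\]
\end{lemma}

The argument of $W_V$ in Eq.~(\ref{eq:key}) cannot be increased, since equality holds for $V=\mathbb F_2^n$. Part (b) is the main new ingredient. Part (c) combines it with two known comparisons with the erasure channel. One follows from the lemma of Wyner and Ziv \cite{WZ} and underlies the bounds on information combining \cite{Land,SSZ}, from which we also borrow the idea of replacing one channel at a time. The other is Samorodnitsky's bound on weight enumerators \cite{Sam,HSS}; a sharper entropy bound for matched decoding appeared recently \cite{Bhatt}. Exactly on the Nishimori line, these two known comparisons can be used in place of part (b).

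The lemmas give a bound for each individual code (App.~\ref{app:upper}).

\begin{theorem}\label{th:finite}
For any CSS code, any $p\le0.065$, and any $K>0$,
\begin{equation}
\frac kn\ln2\le\max\{\ln2-2\sigma,\ 2\gamma-\ln2\}+\frac{\Delta(p,K)}n .
\label{eq:finite}
\end{equation}
\end{theorem}

The first term in the maximum is the random-code rate. The second can be excluded with the help of Eqs.~(\ref{eq:monoK}) and (\ref{eq:monop}). Define
\[
\lambda_R=2^{(1-R)/2}-1,\qquad \tau_R=2^{(1+R)/2}-1,
\]
and $p_R=\lambda_R(\tau_R-\lambda_R)/(1-\lambda_R^2)$, which is positive for $0<R<1$. In App.~\ref{app:upper} we also prove our main result:

\begin{theorem}\label{th:main}
Let $0<R<1$, and consider a family of CSS codes of rate at least $R$ which is decodable at $(p,K)$.\\
(a) The temperature satisfies $e^{-2K}\le\lambda_R$.\\
(b) If $R\ge1/3$, or if $p<\min(p_R,0.065)$, then
\begin{equation}
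2\sigma(p,K)\le(1-R)\ln2 .
\label{eq:main}
\end{equation}
\end{theorem}

The proof uses only $\Delta/n\to0$. The same bounds therefore hold where both sectors are in the homological region of Ref.~\cite{JDKP}, which contains the decodable region.

\subsection{Lower bound for the decodable region}

These bounds are attained by concatenating a random inner code of fixed size with a high-rate hypergraph-product code \cite{TZ}. Such a use of concatenation is standard, and LDPC codes approaching the hashing bound under matched decoding are known; see Ref.~\cite{PSZ} and references therein. What has to be checked is that the finite-temperature decoder of the entire code succeeds. This is done in App.~\ref{app:lower}.

\begin{theorem}\label{th:lower}
Let $0<R<1$. In each of the following cases there is an LDPC family of CSS codes with rate at least $R$ and distance $\Omega(\sqrt n)$ which is decodable at all of the specified points.\\
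(a) The points form a compact subset of the region $2\sigma(p,K)<(1-R)\ln2$.\\
(b) There is a single point $(p,K)$, and some $[[w,k]]$ CSS code satisfies $k\ln2-\Delta(p,K)>Rw\ln2$.
\end{theorem}

The check weights depend on $R$ and on the chosen points. Part (a) shows that neither part of Theorem~\ref{th:main} can be improved. Together with Theorem~\ref{th:finite}, it also shows that the supremum of decodable rates is exactly $1-2\sigma/\ln2$ whenever
\begin{equation}
p\le0.065,\qquad \sigma+\gamma\le\ln2,\qquad 2\sigma<\ln 2 .
\label{eq:exact}
\end{equation}

The proof uses the inequality
\begin{equation}
\ln(1+y)\le y^u/u,\qquad y\ge0,\quad 0<u\le1 ,
\label{eq:u}
\end{equation}
which also settles a question left open in Ref.~\cite{KPDP}. The proof of Lemma 4 there gives $e^{\Delta F_{\mathbf e}}\le\prod_{\mathbf c}(1+y_{\mathbf c})$, where $\mathbf c$ runs over non-trivial irreducible codewords and $y_{\mathbf c}=\prod_{b:c_b=1}\lambda^{J_b}$. By Eq.~(\ref{eq:u}),
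\[
[\Delta F_{\mathbf e}]_p\le u^{-1}\sum_{\mathbf c}C(p,uK)^{\wgt\mathbf c}.
\]
Theorem 2 of Ref.~\cite{KPDP} thus holds with $\Gamma$ in place of $C$. In other words, all positive temperatures below its region are decodable as well.

\subsection{Codes beyond the random-code boundary}

The hypotheses of Theorem~\ref{th:main}(b) cannot simply be dropped. A single stabilizer of large weight $w$ provides a degeneracy of order $\Gamma^w$, while its inefficiency is at most $(\tau\theta)^w$. This is a finite-temperature version of the effect found for repetition codes in Refs.~\cite{DSS,SRS}. In App.~\ref{app:beat} we prove:

\begin{theorem}\label{th:beat}
Suppose that $p>0$, $K\le K_p$, $2\sigma\le\ln2$, and $\Gamma>\tau\theta$. Then some LDPC family of CSS codes with rate strictly above $1-2\sigma/\ln2$ is decodable at $(p,K)$. Moreover, at $p=0.065$ some such family of rate at least $1/25$ is decodable at a point which violates Eq.~(\ref{eq:main}) with $R=1/25$.
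\end{theorem}

\section{Numerical values}
\label{sec:num}

At $R=1/2$, Eq.~(\ref{eq:old}) gives $T\le1.575$ for every $p$. The optimal boundary starts at $T=1.201$, descends along the curve (\ref{eq:curve}), and becomes vertical on the Nishimori line at $p\approx4.17\%$.

At $R=1/25$, Eq.~(\ref{eq:old}) gives $T\le2.199$, while the optimal value is $T=2.152$. The Monte Carlo estimate for the $(3,4)$ hypergraph-product codes of this rate is $T\approx2.12$ at $p=0$ \cite{KPDP}. If it marks the edge of their decodable region, these codes are within $1.5\%$ of the best possible temperature. Theorem~\ref{th:main} gives the optimal boundary for $p<p_R\approx1.83\%$, over which range it falls to $T\approx2.01$.

The gap between condition (\ref{eq:exact}) and Theorem~\ref{th:beat} can be narrow. At $p=4\%$, the random-code rate is optimal for all $T\le1.80$, and it is already exceeded at $T=1.89$.

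\section{Conclusion}
\label{sec:concl}

We have found the largest decodable region of CSS codes for every rate $R\ge1/3$, and its small-$p$ part for every rate $0<R<1$. In these ranges, the degeneracy gained from low-weight stabilizers in one sector never outweighs their cost in the other. On the Nishimori line, this means that CSS codes do not exceed the hashing rate $1-2h_2(p)$ for $p\le6.5\%$. Above the line, it fixes the rate that must be given up to tolerate a decoder which overestimates the noise.

The value $1/3$ is an artifact of our estimates, but Theorem~\ref{th:beat} shows that it cannot be lowered to $1/25$. The smallest admissible rate remains open. So does the question whether, for $K\le K_p$, the condition $\Gamma\le\tau\theta$ already excludes a positive gain.

\appendix

\section{Proof of Lemma \ref{lem:id}}
\label{app:id}

Apply Eq.~(\ref{eq:MW}) with $V=\mathcal C_H$ and $x_b=\lambda^{J_b}$, take the logarithm, and average. Equation (\ref{eq:DF}) becomes
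\begin{align*}
[\Delta F_{\mathbf e}(G,H;K)]_p={}&ns-\rank H\,\ln2\\
&+\Phi_{\mathcal C_H}(\tau J)-\Phi_{\mathcal C_G}(\lambda^J).
\end{align*}
Add the same equation with $G$ and $H$ interchanged, and use $\rank G+\rank H=n-k$. \qed

\section{Proof of Lemma \ref{lem:comp}}
\label{app:comp}

\noindent\textbf{(i) Replacing one bond.}
By Eq.~(\ref{eq:MW}) with $V$ and $V^\perp$ interchanged, $W_V>0$ on $(-1,1]^n$. Fix all arguments except $x_b$ in $(-1,1]$. Since $W_V$ is affine in $x_b$,
\begin{equation}
W_V=A\,(1+\mu x_b),\qquad A>0,\quad -1<\mu\le1 ,
\label{eq:cavity}
\end{equation}
where $A$ and $\mu$ do not depend on $x_b$. If the fixed arguments lie in $[0,1]$, then also $\mu\ge0$.

Let $X$ and $Y$ take finitely many values in $(-1,1]$, and suppose that
\begin{equation}
\mathbb E\ln(1+\mu X)\ge\mathbb E\ln(1+\mu Y)
\label{eq:order}
\end{equation}
for all $\mu\in(-1,1]$. Replacing the independent arguments one at a time gives $\Phi_V(X)\ge\Phi_V(Y)$. If $X$ and $Y$ take values in $[0,1]$, it is enough to have Eq.~(\ref{eq:order}) for $\mu\in[0,1]$.

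For $\alpha,y\in[0,1]$, let $Y_{\alpha,y}$ equal $y$ with probability $\alpha$, and $0$ otherwise. Put $x=(1+y)^\alpha-1$. The function $(1+\mu y)^\alpha$ is concave in $\mu$ and equals $1+\mu x$ at $\mu=0$ and $\mu=1$. It is therefore at least $1+\mu x$ on $[0,1]$, and
\begin{equation}
\Phi_V(Y_{\alpha,y})\ge\ln W_V\bigl((1+y)^\alpha-1\bigr).
\label{eq:dilute}
\end{equation}
The case $y=1$ is Samorodnitsky's bound \cite{Sam,HSS}.

\smallskip\noindent\textbf{(ii) Part (a).}
The function $K\mapsto\Phi_V(e^{-2KJ})$ is convex. It is the cross entropy of $\mathbf e$ given the coset $\mathbf e+V$, so by Gibbs' inequality it is smallest at $K_p$. Hence it is non-increasing on $[0,K_p]$; for $p=0$ this is evident. For any $K'\le K\le K_p$, Jensen's inequality now gives
\[
\Phi_V(e^{-2KJ})\le\Phi_V(e^{-2K'J})\le\ln W_V\bigl(C(p,K')\bigr).
\]
It remains to minimize over $K'$.

\smallskip\noindent\textbf{(iii) Part (b).}
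For $\tau\theta\le y\le1$ define
\begin{align*}
f_\tau(\mu)&=(1-p)\ln(1+\tau\mu)+p\ln(1-\tau\mu),\\
g_y(\mu)&=\frac{\tau\theta}{y}\ln(1+y\mu).
\end{align*}
These are the two sides of Eq.~(\ref{eq:order}) for $X=\tau J$ and $Y=Y_{\alpha,y}$, with $\alpha=\tau\theta/y$. Since $1+\tau J=2/(1+\lambda^J)$, we have $f_\tau(1)=\ln2-s$.

At $y=\tau\theta$, Jensen's inequality gives $g_y(1)\ge f_\tau(1)$. At $y=1$, the hypothesis gives $g_y(1)\le f_\tau(1)$. We can thus fix $y$ so that $g_y(1)=f_\tau(1)$. The difference $D=f_\tau-g_y$ then vanishes at $\mu=0$ and $\mu=1$, and
\begin{align*}
D'(\mu)&=\frac{\tau\mu\,L(\mu)}{(1-\tau^2\mu^2)(1+y\mu)},\\
L(\mu)&=\theta y-\tau-\tau(y-\tau\theta)\mu .
\end{align*}
By Rolle's theorem, $L(\mu_0)=0$ for some $\mu_0\in(0,1)$. As $L$ is non-increasing, $D'$ is non-positive on $(-1,0]$, non-negative on $[0,\mu_0]$, and non-positive on $[\mu_0,1]$. Therefore
\begin{equation}
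f_\tau(\mu)\ge g_y(\mu),\qquad -1<\mu\le1 .
\label{eq:fg}
\end{equation}
Step (i) gives $\Phi_V(\tau J)\ge\Phi_V(Y_{\alpha,y})$. Since $(1+y)^\alpha=e^{g_y(1)}=2e^{-s}$, Eq.~(\ref{eq:dilute}) gives Eq.~(\ref{eq:key}).

The hypothesis states that $f_\tau(1)-\tau\theta\ln2\ge0$. This expression is concave in $\tau$, vanishes at $\tau=0$, and is affine in $p$. At $\tau=2/3$ it equals
\[
\ln(5/3)-p\ln5-\tfrac23(1-2p)\ln2,
\]
which exceeds $0.048$ at $p=0$ and $0.004$ at $p=0.065$. The hypothesis thus holds for all $p\le0.065$ and $\tau\le2/3$.

\smallskip\noindent\textbf{(iv) Part (c).}
Since $2/3\le\tau\le\theta$, we can write $\tau=\frac23(1-a)+a\theta$ with $a\in[0,1]$. Concavity of the logarithm gives $y^{-1}\ln(1+y\mu)\ge\ln(1+\mu)$ for $0<y\le1$. Equation (\ref{eq:fg}) at $\tau=2/3$ therefore implies $f_{2/3}(\mu)\ge\frac23\theta\ln(1+\mu)$. As $f_\tau$ is concave in $\tau$,
\[
f_\tau(\mu)\ge\tfrac23(1-a)\theta\ln(1+\mu)+af_\theta(\mu).
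\]
By step (i), $\Phi_V(\tau J)\ge\Phi_V(X)$, where $X_b=(-1)^{e_b}\theta_b$ is generated as follows. The reliability $\theta_b$ equals $\theta$ with probability $a$, equals $1$ with probability $\frac23(1-a)\theta$, and equals $0$ otherwise. Given $\theta_b$, the bit $e_b$ equals $1$ with probability $p_b=(1-\theta_b)/2$.

Let $M$ be a generator matrix of $V$, and condition on all reliabilities. By Eq.~(\ref{eq:MW}), $W_V(X_1,\ldots,X_n)/|V|$ is the probability that an independent copy of $\mathbf e$ has the syndrome $M\mathbf e^T$. The conditional mean of $\log_2W_V$ is thus $\dim V-S(M\mathbf e^T)$, where $S$ is the Shannon entropy in bits.

The lemma of Wyner and Ziv \cite{WZ} states that $h_2\bigl(q(1-p_b)+(1-q)p_b\bigr)$ is a convex function of $h_2(q)$ for $0\le q\le1/2$. Comparison with the chord gives
\begin{equation}
h_2\bigl(q(1-p_b)+(1-q)p_b\bigr)\le\eta_b+(1-\eta_b)h_2(q),
\label{eq:MGL}
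\end{equation}
where $\eta_b=h_2(p_b)$. Write the syndrome as $\mathbf r+e_bM_b$, where $M_b$ is the $b$th column. If $M_b\ne0$, condition on the unordered pair $\{\mathbf r,\mathbf r+M_b\}$ and apply Eq.~(\ref{eq:MGL}). It follows that the entropy does not decrease on average when the law of $e_b$ is replaced by the uniform law with probability $\eta_b$, and by the constant $0$ otherwise. For $M_b=0$ there is nothing to prove.

After all bonds are replaced, the entropy is the rank of the columns carrying uniform bits. The difference between $\dim V$ and this rank is the dimension of the subspace of $V$ supported on the other positions. Averaging over the reliabilities, we obtain $\Phi_V(X)\ge\Phi_V(Y_{\xi,1})$, where
\[
\xi=1-\mathbb E\eta_b=\tfrac23(1-a)\theta+a\bigl(1-h_2(p)\bigr).
\]
For $p\le0.065$ we have $\frac23\theta\ge0.58$ and $1-h_2(p)>0.65$, so $\xi\ge0.58$. Equation (\ref{eq:dilute}) completes the proof. \qed

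\section{Proofs of Theorems \ref{th:finite} and \ref{th:main}}
\label{app:upper}

We use twice the following estimate, obtained by taking $e^{-2K'}=0.26$ in the definition of $\Gamma$:
\begin{equation}
\Gamma\le0.4931\quad\text{if }p\le0.065\text{ and }\lambda\le0.26 .
\label{eq:num}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:finite}]
First let $K\le K_p$, so that $s=\sigma$.

If $\tau\ge2/3$, then $\lambda\le0.2$, and $\Gamma\le0.4931<2^{0.58}-1$. Parts (a) and (c) of Lemma~\ref{lem:comp} give $\delta_V\le0$ for every $V$.

If $\tau\le2/3$, parts (a) and (b) give
\[
\delta_V\le\ln W_V(\Gamma)-\ln W_V(x),\qquad x=2e^{-\sigma}-1>0 .
\]
This is non-positive when $\Gamma\le x$. Otherwise $x<\Gamma\le1$. By Eq.~(\ref{eq:cavity}) with $0\le\mu\le1$, raising one argument from $x$ to $\Gamma$ multiplies $W_V$ by at most $(1+\Gamma)/(1+x)$.

In all of these cases,
\[
\delta_V\le n\max\{0,\ \gamma+\sigma-\ln2\}.
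\]
Substitution into Eq.~(\ref{eq:id}) gives Eq.~(\ref{eq:finite}).

For $K>K_p$, the quantities $\sigma$ and $\gamma$ are the same as at $K_p$, while $\Delta(p,K)\ge\Delta(p,K_p)$ by Eq.~(\ref{eq:monop}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Decodability gives $\Delta(p,K)/n\to0$.

(a) Suppose $\lambda>\lambda_R$. Choose $K'\ge K$ such that $\lambda'=e^{-2K'}$ satisfies $\lambda_R<\lambda'<\sqrt2-1$. By Eq.~(\ref{eq:monoK}), $\Delta(0,K')/n\to0$. At the point $(0,K')$ we have $\sigma=\gamma=\ln(1+\lambda')<\frac12\ln2$. Theorem~\ref{th:finite} then gives
\[
R\ln2\le\ln2-2\ln(1+\lambda')<R\ln2,
\]
a contradiction.

(b) By Theorem~\ref{th:finite}, it is enough to show that $p\le0.065$ and $\Gamma<\tau_R$, since the latter means $2\gamma-\ln2<R\ln2$.

If $p<\min(p_R,0.065)$, part (a) allows the choice $e^{-2K'}=\lambda_R$ in the definition of $\Gamma$. Thus
\[
\Gamma\le\lambda_R+p\,(1-\lambda_R^2)/\lambda_R<\tau_R .
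\]

Now let $R\ge1/3$, so that $\lambda_R<0.26$ and $\tau_R>0.58$. If $p\le0.065$, part (a) and Eq.~(\ref{eq:num}) give $\Gamma<\tau_R$, as required. If $p>0.065$, put $p'=0.065$. By Eq.~(\ref{eq:monop}), $\Delta(p',K_{p'})/n\to0$. At this point, too, Eq.~(\ref{eq:num}) gives $\Gamma<\tau_R$. Theorem~\ref{th:finite} then yields $R\le1-2h_2(p')<0.31$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}
\label{app:lower}

We treat $X$ errors; the other sector is identical. For a CSS code, let $\Lambda(c)$ be the decoder's weight of the logical class $c\in\mathbb F_2^k$, measured from and divided by that of the correct class. Then $\Lambda(0)=1$. Put
\[
B=\sum_{c\ne0}\Lambda(c)=e^{\Delta F_{\mathbf e}}-1 .
\]
Suppose that the logical qubits of several copies of this code are encoded in another CSS code, with stabilizer space $\mathcal G$ and zero-syndrome space $\mathcal N\supseteq\mathcal G$. For the concatenated code,
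\begin{equation}
e^{\Delta F_{\mathbf e}}=\frac{\sum_{\mathbf c\in\mathcal N}\Lambda(\mathbf c)}{\sum_{\mathbf c\in\mathcal G}\Lambda(\mathbf c)},\qquad
\Lambda(\mathbf c)=\prod_j\Lambda_j(c_j),
\label{eq:concat}
\end{equation}
where $j$ labels the copies, whose errors are independent.

\smallskip\noindent\textbf{(i) Outer code.}
Gallager codes with column weight $3$ and large row weight have rate close to one and linear distance \cite{Gallager}. Their hypergraph products \cite{TZ} form an LDPC family with length $n_1\to\infty$, distance $d_1=\Omega(\sqrt{n_1})$, and rate at least $1-\epsilon$, for any prescribed $\epsilon>0$. Call two positions adjacent if they share a check of the relevant sector. Let $\nu$ bound the degrees of these graphs, and put $\eta=1/(2e\nu)$.

Take $n_1$ copies of a fixed inner $[[n_0,k_0]]$ code. For each $i\le k_0$, encode the $i$th logical qubits of the copies in one outer code. The resulting family is LDPC, with distance at least $d_1$ and rate at least $(1-\epsilon)k_0/n_0$. We claim that it is decodable at every point where the inner code satisfies, in both sectors,
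\begin{equation}
[B^u]_p\le\eta\quad\text{for some }u\in(0,1].
\label{eq:inner}
\end{equation}

Split the support of $\mathbf c\in\mathcal N$ into connected components. The restriction of $\mathbf c$ to each component lies in $\mathcal N$. It lies in $\mathcal G$ if the component has fewer than $d_1$ positions. Write $\mathbf c=\mathbf c'+\mathbf c''$, where $\mathbf c''\in\mathcal G$ collects these small components. Then $\Lambda(\mathbf c)=\Lambda(\mathbf c')\Lambda(\mathbf c'')$, and Eq.~(\ref{eq:concat}) gives
\[
e^{\Delta F_{\mathbf e}}\le\sum_{\mathbf c'}\Lambda(\mathbf c')\le\prod_I\Bigl(1+\prod_{j\in I}B_j\Bigr),
\]
where $I$ runs over connected sets with $|I|\ge d_1$. There are at most $n_1(e\nu)^w$ connected sets of size $w$. By Eqs.~(\ref{eq:u}) and (\ref{eq:inner}),
\[
[\Delta F_{\mathbf e}]_p\le\frac{n_1}u\sum_{w\ge d_1}2^{-w}\to0 .
\]
This proves the claim. It remains to find inner codes which satisfy Eq.~(\ref{eq:inner}) for any given $\eta$, with rate bounded below by a fixed number larger than $R$.

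\smallskip\noindent\textbf{(ii) Inner code for part (b).}
Choose $\rho_X$ and $\rho_Z$ so that $\rho_X\ln2$ and $\rho_Z\ln2$ exceed the mean homological differences of the given code in the two sectors, while $k-\rho_X-\rho_Z>Rw$. Take $m$ copies of the code. On their $km$ logical qubits, choose a uniformly random CSS code with $\lceil\rho_Xm\rceil$ independent checks detecting $X$ errors and $\lceil\rho_Zm\rceil$ detecting $Z$ errors.

A fixed non-zero vector lies in $\mathcal N$ with probability at most $2^{-\rho_Xm}$. The denominator in Eq.~(\ref{eq:concat}) is at least one, so $B\le\sum_{\mathbf c\in\mathcal N\setminus\{0\}}\Lambda(\mathbf c)$. Average over the code at fixed errors, use the concavity of $y^u$, and then average over the errors. This gives
\begin{equation}
\mathbb E_{\rm code}[B^u]_p\le\Bigl(2^{-u\rho_X}\bigl[e^{u\Delta F_{\mathbf e}}\bigr]_p\Bigr)^m ,
\label{eq:rc}
\end{equation}
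where $\Delta F_{\mathbf e}$ refers to one copy of the given code. For small $u>0$ the base is less than one, by the choice of $\rho_X$. For large $m$, some code therefore satisfies Eq.~(\ref{eq:inner}) in both sectors.

\smallskip\noindent\textbf{(iii) Inner code for part (a).}
By compactness, the given set is covered by finitely many quadrants $\{p\le p_i,\ K\ge K_i\}$ with $2s(p_i,K_i)<(1-R)\ln2$. Choose $\rho<(1-R)/2$ with $\rho\ln2>s(p_i,K_i)$ for all $i$. Apply the construction of step (ii) to a single unencoded qubit, with $\rho_X=\rho_Z=\rho$.

Put $\lambda_i=e^{-2K_i}$ and $Y_i=W_{\mathcal N}(\lambda_i^J)-1$. For $K\ge K_i$, subadditivity of $y^{K_i/K}$ gives $B^{K_i/K}\le Y_i$. As in Eq.~(\ref{eq:rc}), for all $p\le p_i$,
\[
\mathbb E_{\rm code}[Y_i^u]_p\le\beta_i^m,\qquad
\beta_i=2^{-u\rho}\bigl[(1+\lambda_i^J)^u\bigr]_{p_i}.
\]
For small $u$, all $\beta_i$ are less than one.

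Split $[Y_i^u]_p$ according to the $m+1$ values o $\wgt\mathbf e$. Each term is a function of $p$ times a function of the code, and its code average is at most $\beta_i^m$. Hence
\[
\mathbb E_{\rm code}\sup_{p\le p_i}[Y_i^u]_p\le(m+1)\beta_i^m\to0 .
\]
For large $m$, one code makes all of these suprema smaller than $\eta$ in both sectors. It satisfies Eq.~(\ref{eq:inner}) throughout the $i$th quadrant, with the exponent $uK_i/K$. \qed

\section{Proof of Theorem \ref{th:beat}}
\label{app:beat}

Let $w$ be even. Take the $[[w,w-1]]$ code where $G$ is a single row of ones and $H$ is empty. With $V=\mathcal C_G$ and $\Sigma=\sum_bJ_b$,
\begin{align*}
\Phi_V(\tau J)&=\Bigl[\ln\Bigl(1+\tau^w\prod_bJ_b\Bigr)\Bigr]_p\le(\tau\theta)^w,\\
\Phi_V(\lambda^J)&=[\ln(1+\lambda^\Sigma)]_p\ge[\lambda^\Sigma\mathbf 1_{\Sigma\ge0}]_p\ln2 .
\end{align*}

If $K\le K_p/2$, tilt the law of each $J_b$ by $\lambda^{J_b}/\Gamma$. The tilted variables have non-negative mean, so the last average is at least $\Gamma^w/2$. If $K>K_p/2$, then $\Gamma=2\sqrt{p(1-p)}$, and the event $\Sigma=0$ alone contributes at least $\Gamma^w/(w+1)$.

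Since $\Gamma>\tau\theta$, we get $\delta_V>0$ for large $w$. Lemma~\ref{lem:id} gives $k\ln2-\Delta>w(\ln2-2\sigma)\ge0$, and Theorem~\ref{th:lower}(b) proves the first statement.

For the second statement, let $p=0.065$. The value of $s/\ln2$ is below $0.476$ at $\lambda=0.28$ and above $0.48$ at $\lambda=2/7$. Thus $2s=(24/25)\ln2$ at some $\lambda$ in between. There $K<K_p/2$ and $\Gamma>0.493>0.490>\tau\theta$. The code above then satisfies $k\ln2-\Delta>(w/25)\ln2$. By continuity, this remains true at a slightly higher temperature, where Eq.~(\ref{eq:main}) with $R=1/25$ fails. Theorem~\ref{th:lower}(b) applies at that point. \qed

\end{document}
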